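# Spurious Pairs of Change Points under Non-Local Priors: Sharp Thresholds and a Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a non-local prior on the jump sizes makes the posterior number of change points consistent. Such a prior suppresses one spurious change, but two nearby jumps can cancel. We show that these pairs behave in the limit exactly like single changes under a local prior: at the critical scaling, the number of spurious changes follows the local-prior limit law, doubled. This gives necessary and sufficient conditions on the prior odds of a change and on the minimal distance between changes. For the inverse moment prior of order $s$, the critical distance is $c_*(\log n)^{1+1/s}$ with an explicit constant. Finally, we show that a prior repelling all pairs of segment means needs no multiplicity penalty, provided the minimal distance tends to infinity, however slowly.

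## 1 Introduction

A Bayesian change point method must keep the posterior from adding changes that are not there. The usual device is to give each location small prior odds $\rho$ of being a change [1], which is a multiplicity correction in the sense of [13]. Jiang, Yin and Dominici [8] use two other devices. They place a non-local prior [9], which vanishes at zero, on each jump, and they keep the changes a minimal distance $m$ apart. Their models have equal prior weight, and their theory allows $m$ of order $\log n$. It rests on the decay of the Bayes factor of one false change, which is fastest for the inverse moment prior.

However, the sum of two independent jumps with an even density $\pi$ has density $\int\pi^2>0$ at zero. This raises a question. Does a non-local prior remain non-local once the posterior sums over all segmentations, and how far apart must the changes be for it to do so?

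The consistency results we know give sufficient conditions only. Lian [11] treats local priors and a bounded number of changes, with weights corresponding to $\rho\asymp1/n$. Du, Kao and Kou [4] study the maximizer of the marginal likelihood, and Guha and Datta [7] prove consistency of Bayes factors. Konrad, Vashold and Crespo Cuaresma [10] obtain consistency for windows around the breaks under an inverse moment prior.

We find the thresholds themselves, for the full posterior with no cap on the number of fitted changes. They are listed in Table 1.

**Table 1:** When the posterior number of change points is consistent.

| Prior | Condition on $\rho$ when $m=O(\log n)$ | Condition on $m$ when $\rho=1$ |
|---|---|---|
| Local | $\rho\ll n^{-1/2}$ | fails for all $m\le\sqrt n$ |
| Moment, order $v$ | $\rho\ll n^{-1/4}(\log n)^{-1/2}$ | $m\gg n^{1/(4v-1)}(\log n)^{(4v+1)/(4v-1)}$ |
| Inverse moment, order $s$ | $\rho\ll n^{-1/4}(\log n)^{-1/2}$ | threshold at $c_*(\log n)^{1+1/s}$ |
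| All-pairs (Section 2.4) | $\rho=1$ works if $m\to\infty$ | $m\to\infty$ |

Several ingredients are borrowed. Priors that repel all pairs of locations come from mixture modelling [6, 12], where Gaussian random matrix ensembles have also been used [3]. The multiscale bound on the noise comes from signal detection, as does the averaging of likelihood ratios over intervals [2, 5]. Fractional moments of marginal likelihoods are a standard tool [15].

## 2 Bayesian multiple change point detection

### 2.1 Probability model

We observe $\mathbf Y_n=(Y_1,\dots,Y_n)$ with $Y_i=f_0(i)+\epsilon_i$. Let $0=t_0<t_1<\dots<t_p<t_{p+1}=n$, and let $f_0=\vartheta_r$ on $(t_r,t_{r+1}]$. The number $p\ge0$ and the levels $\vartheta_r$ are fixed. Put $n_r=t_{r+1}-t_r$, $\lambda=\min_r n_r$ and $\delta=\min_r|\vartheta_r-\vartheta_{r-1}|>0$, with $\delta=1$ if $p=0$.

A signal $f=(T,\theta)$ consists of a set $T$ of change points and the levels $\theta\in\mathbb R^K$ of its $K=|T|+1$ segments. Each $T$ whose segments all have length at least $m$ receives prior weight proportional to $\rho^{|T|}$, so $\rho=1$ is the uniform prior. Given $T$, the levels have a density $\pi^{(K)}$. The likelihood is Gaussian with unit variance. We call the posterior *consistent* if $\Pr(|T|=p\mid\mathbf Y_n)\to1$ in probability.

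Until Section 2.4 the jumps are independent:
$$\pi^{(K)}(\theta)=\varphi(\theta_1)\prod_{j=2}^K\pi(\theta_j-\theta_{j-1}).$$
Here $\varphi$ is a bounded, continuous and positive density. The density $\pi$ is bounded, continuous, even and positive away from zero. It is *local* if $\pi(0)>0$. The non-local choices in [8] are
$$\pi_M(\mu)\propto\mu^{2v}e^{-\mu^2/2}\quad(v=1,2,\dots),\qquad \pi_I(\mu)\propto|\mu|^{-(q+1)}\exp\{-(\nu/\mu^2)^s\}\quad(q,\nu,s>0).$$
The algorithm of [8] also screens the candidates and replaces the preceding level by a sample mean. Our results concern the exact posterior, without these two steps.

We use the following conditions.

**(A1)** The errors are independent $N(0,1)$, $n_r/n\to\alpha_r>0$, $1\le m\le\sqrt n$, and $n^{-C}\le\rho\le1$ for some $C$.

**(A2)** $\pi(0)=0$, and $\pi$ is differentiable with $|\pi'(\mu)|\le C\min(|\mu|,1)^{a-1}$ for some $a\ge1$. Moreover, either $m=O(\log n)$ or $\liminf_{\mu\to0}\pi(\mu)/|\mu|^a>0$.

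Condition (A2) holds for $\pi_M$ with $a=2v$, and for $\pi_I$ when $m=O(\log n)$.

### 2.2 Number of change points

Noise can imitate a bump of length $\ell$ and height $\mu$ when $\ell\mu^2\le2\log(n/\ell)$. The two jumps of the bump have prior density $\pi(\mu)^2$. Accordingly, define
$$A_n=\sum_{\ell=m}^n\int_{\ell\mu^2\le2\log(n/\ell)}\pi(\mu)^2\,d\mu,\qquad
\Lambda_n=\begin{cases}\rho\sqrt n\,\pi(0)&\text{if }\pi\text{ is local},\\ \rho^2\sqrt n\,A_n&\text{under (A2)}.\end{cases}$$

To describe the limit, let $W_0,\dots,W_p$ be independent standard Brownian motions, and set
$$F_r(x,x')=\int_{\mathbb R}e^{y\{W_r(x')-W_r(x)\}-y^2(x'-x)/2}\,dy,\qquad
U_{r,j}=\int_{0<x_1<\dots<x_j<\alpha_r}\ \prod_{i=0}^jF_r(x_i,x_{i+1})\,dx,$$
where $x_0=0$ and $x_{j+1}=\alpha_r$. Given the Brownian motions, let $J_0,\dots,J_p$ be independent with $\Pr(J_r=j)\propto\Lambda^jU_{r,j}$ for $j\ge0$. Put $J_\Lambda=J_0+\dots+J_p$. The proof below shows that these weights are almost surely summable.

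**Theorem 1.** *Assume (A1), and let $\pi$ be local or satisfy (A2).*

*(i) Suppose $\Lambda_n\to\Lambda<\infty$. The posterior law of $|T|-p$, as a random element of $\ell^1(\mathbb Z)$, converges in distribution to the conditional law of $J_\Lambda$ if $\pi$ is local, and to that of $2J_\Lambda$ under (A2).*

*(ii) If $\Lambda_n\to\infty$, then $\Pr(|T|\le k\mid\mathbf Y_n)\to0$ in probability for every fixed $k$.*

*Hence the posterior is consistent if and only if $\Lambda_n\to0$.*

A non-local model thus behaves as a local model whose changes are pairs, with $\rho^2A_n$ in place of $\rho\pi(0)$. Lemma 4 in the Appendix gives
$$A_n\asymp(\log n)^{a+1/2}\max(m,\log n)^{1/2-a}.$$
This yields the first two rows of Table 1 and the first entry of the third. In particular, at distances $m=O(\log n)$ the moment and inverse moment priors have the same threshold, despite their very different Bayes factor rates. Both are inconsistent there when $\rho=1$.

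### 2.3 Minimal distance for the inverse moment prior

The inverse moment prior gains its advantage at larger distances, where the threshold is set by the most extreme bump in the noise. For $0<\gamma\le1/2$, define
$$c_*=\frac2\nu\max_{0\le t\le\sqrt\gamma}(1+t)^2\left(\frac{\gamma-t^2}{2}\right)^{1/s}.$$
The maximum is attained at the positive root of $(s+1)t^2+t=s\gamma$.

**Theorem 2.** *Assume (A1), $\pi=\pi_I$ and $\rho^2\sqrt n=n^{\gamma+o(1)}$ with $0<\gamma\le1/2$.*

*(i) If $\liminf m/(\log n)^{1+1/s}>c_*$, the posterior is consistent.*

*(ii) If $\limsup m/(\log n)^{1+1/s}<c_*$, then $\Pr(|T|=p\mid\mathbf Y_n)\to0$ in probability.*

The uniform prior has $\gamma=1/2$. The experiments in [8] take $m$ proportional to $(\log n)^{3/2}$. For the exact posterior, this choice succeeds when $s>2$ and fails when $s<2$. When $s=2$, the critical constant is $c_*\approx1.62/\nu$.

### 2.4 Prior selection

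To keep both a uniform prior on $T$ and a small minimal distance, the prior must separate every pair of levels, adjacent or not.

**Proposition 1.** *Let $f_0\equiv\vartheta_0$, $\rho=1$ and $m=o(\log n)$, and let the errors be independent $N(0,1)$. Let $\pi^{(K)}$ be arbitrary densities not depending on $n$, with $\pi^{(1)}$ bounded. Suppose that some $\pi^{(K)}$ is continuous and positive at a point having two coordinates equal to $\vartheta_0$. Then $\Pr(T=\emptyset\mid\mathbf Y_n)\to0$ in probability.*

We therefore consider the eigenvalue density of the Gaussian $\beta$-ensemble,
$$\pi^{(K)}(\theta)=C_K^{-1}e^{-\|\theta\|^2}\prod_{i<j}|\theta_i-\theta_j|^\beta. \tag{1}$$
When $K=2$ and $\beta=2v$, the jump $\theta_2-\theta_1$ has density $\pi_M$. So (1) is another extension of the moment prior from one change to many.

**Theorem 3.** *Use the prior (1) with $\rho=1$. Let the errors be independent with $Ee^{t\epsilon_i}\le e^{t^2/2}$ for all real $t$.*

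*(i) Suppose $\beta>1$, $\lambda/\log n\to\infty$, $m\le\lambda$ and $m\to\infty$. For every $\eta>0$,*
$$\Pr(|T|\ne p\mid\mathbf Y_n)=O_p\big(m^{-(\beta-1)/2+\eta}\big).$$
*Furthermore, for every $d_n\to\infty$, the posterior probability that $|T|=p$ and that the $r$th point of $T$ is within $d_n$ of $t_r$ for all $r$ tends to one in probability.*

*(ii) If $p=0$, $m\le n/3$ and $\beta>0$, the posterior odds against $T=\emptyset$ are at least $m^{-(\beta-1)/2}e^{-O_p(1)}$.*

Part (ii) shows that neither $\beta>1$ nor $m\to\infty$ can be dropped, and that the exponent in (i) is sharp. Part (i) allows true segments of very different lengths. It also allows the true signal to return to an earlier level, although the prior vanishes at such signals.

## 3 Conclusion

Independent non-local jumps are limited by pairs that cancel. At logarithmic minimal distances, they raise the admissible prior odds from $n^{-1/2}$ to $n^{-1/4}(\log n)^{-1/2}$, and a faster decay of the density at zero does not raise them further. Repelling all pairs of levels removes the need for small prior odds.

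Our results assume a known noise scale and a fixed number of true changes of fixed sizes. We do not treat the boundary case of Theorem 2 or computation under (1).

## Appendix: Proofs

Throughout, $n$ is large, and $C$ is a positive constant that may change from line to line. Write
$$S(I)=\sum_{i\in I}\epsilon_i,\qquad L(f)=\exp\{\langle f-f_0,\epsilon\rangle-\|f-f_0\|^2/2\}.$$
Let $\Pi$ be the unnormalized prior, with density $\rho^{|T|}\pi^{(K)}(\theta)$. Put $Z(\mathcal B)=\int_{\mathcal B}L\,d\Pi$ and $Z_k=Z(|T|=k)$. The posterior is proportional to $Z$.

**Lemma 1.** *Let the errors be independent and centred, with variances at most one. If $\|f-f_0\|^2\le r_n$ on a deterministic set $\mathcal B$, where $r_n\ge1$, then $Z(\mathcal B)\ge\Pi(\mathcal B)e^{-O_p(r_n)}$.*

**Proof.** Let $\bar g$ be the $\Pi$-average of $f-f_0$ over $\mathcal B$, so that $\|\bar g\|^2\le r_n$. Jensen's inequality gives $\log\{Z(\mathcal B)/\Pi(\mathcal B)\}\ge\langle\bar g,\epsilon\rangle-r_n/2$. ∎

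**Matching the true changes.** Given $f$, define offsets $h=(h_1,\dots,h_p)$ as follows. If $t_r\in T$, put $h_r=0$. Otherwise, let $(i,j]$ be the segment of $f$ with $i<t_r<j$.

- If its level is at least as close to $\vartheta_{r-1}$ as to $\vartheta_r$, call $(t_r,j]$ an *overhang* and put $h_r=j-t_r$.
- If not, call $(i,t_r]$ an overhang and put $h_r=i-t_r$.

Call $f$ *regular* if $\max_r|h_r|\le\lambda/3$. In that case $|f-f_0|\ge\delta/2$ on the overhangs. The points $t_r+h_r$ are distinct elements of $T$, and they divide the segments into $p+1$ *blocks*.

Removing the overhangs from the segments of block $r$ leaves nonempty subintervals of $(t_r,t_{r+1}]$, which we call *cells*. Their total length $n_r'\in[n_r/3,n_r]$ depends only on $h$. Each cell has a length $\ell$ and a constant error $u=f-f_0$. A regular signal is determined by $h$ and the pairs $(\ell,u)$ in each block.

If $f$ is irregular, then $f-f_0$ is a constant of modulus at least $\delta/2$ on an interval of length $\lfloor\lambda/3\rfloor$ with an endpoint at some $t_r$. Every signal with $|T|<p$ is irregular.

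**The good event.** Until the proof of Proposition 1, assume (A1) and independent jumps. For $H\ge1$, put $z_\ell=H+\sqrt{2\log(n/\ell)}$. Let $G$ be the event that

- $|S(I)|\le z_{|I|}\sqrt{|I|}$ for every interval $I$, and
- $|S(I)|\le H+\delta|I|/4$ for every interval of the form $(i,t_r]$ or $(t_r,j]$.

Theorem 2.1 of [5] implies that a Brownian motion $W$ satisfies
$$\sup_{0\le x<x'\le1}\left\{\frac{|W(x')-W(x)|}{\sqrt{x'-x}}-\sqrt{2\log\frac1{x'-x}}\right\}<\infty\quad\text{almost surely}.$$
Together with the strong law of large numbers, this gives $\inf_n\Pr(G)\to1$ as $H\to\infty$. Constants may depend on $H$ from now on. Define
$$c_0=\frac{\delta^2}{64},\qquad w_\ell=e^{-c_0(m-\ell)_+},\qquad g_\ell(u)=e^{-(\sqrt\ell|u|-z_\ell)_+^2/2},\qquad D_n=\rho^pn^{-(p+1)/2}.$$

**Lemma 2.** *For regular $f$, $E\{L(f)1_G\}\le Ce^{-c_0\|h\|_1}\prod_{\rm cells}w_\ell g_\ell(u)$. For irregular $f$, $E\{L(f)1_G\}\le Ce^{-n/C}$.*

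**Proof.** The expectation is the probability that the shifted noise $\epsilon+f-f_0$ satisfies the constraints defining $G$. The first constraint holds on a cell with probability at most $g_\ell(u)$.

On an overhang of length $d$, the second constraint requires a one-sided deviation of $S$ of size at least $\delta d/4-H$. By Chernoff's bound, this has probability at most $e^{\delta H/4-2c_0d}$. The same estimate proves the claim for irregular $f$.

For regular $f$, the cells and overhangs are disjoint, so the bounds multiply. Each overhang is removed from a single segment, which has length at least $m$. Hence $\sum_{\rm cells}(m-\ell)_+\le\|h\|_1$, that is, $e^{-c_0\|h\|_1}\le\prod w_\ell$. ∎

The total mass of $\Pi$ is at most $\min\{(1+\rho)^n,(em)^{n/m}\}$. Therefore
$$E\{Z(\text{irregular})1_G\}=o(D_n)\qquad\text{if }\rho/m\to0. \tag{2}$$

Let $\mathcal B(h,\mathbf k)$ consist of the regular signals with offsets $h$ and with $k_r+1$ cells in block $r$. Bound $\varphi$, and the densities of the $p$ jumps between blocks, by constants. Lemma 2 then gives
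$$E\{Z(\mathcal B(h,\mathbf k))1_G\}\le C\rho^pe^{-c_0\|h\|_1}\prod_{r=0}^pQ_{r,k_r}, \tag{3}$$
where
$$Q_{r,k}=\sum_{\ell_0+\dots+\ell_k=n_r'}\int\prod_{j=0}^kw_{\ell_j}g_{\ell_j}(u_j)\prod_{j=1}^k\rho\pi(u_j-u_{j-1})\,du.$$

On $\Omega=\{1,\dots,n\}\times\mathbb R$, define the measures $\zeta(\ell,du)=w_\ell g_\ell(u)\,du$ and $\zeta_R=e^{-R\ell/n}\zeta$. Set
$$\kappa_{n,R}^2=\rho^2\iint\pi(u-u')^2\,d\zeta_R\,d\zeta_R,\qquad\kappa_n=\kappa_{n,0}.$$
For $R\ge2$, the set of *long* cells is $\mathcal L_R=\{\ell\ge n/R,\ |u|\le R/\sqrt n\}$. We write $o_R$ for any quantity with $\lim_{R\to\infty}\limsup_{n\to\infty}|o_R|=0$.

**Lemma 3.** *We have $\zeta(\Omega)\le C\sqrt n$, $\zeta(\mathcal L_R^c)=o_R\sqrt n$ and $\zeta_R(\Omega)=o_R\sqrt n$. For all $k\ge0$ and $R\ge0$,*
$$Q_{r,k}\le Ce^R(k+1)^3n^{-1/2}\kappa_{n,R}^k. \tag{4}$$

**Proof.** The function $g_\ell(u)$ is nonincreasing in $\ell$. In the variables $x=\ell/n$ and $y=\sqrt n\,u$, sums against $n^{-1/2}\zeta$ are therefore bounded by the corresponding integrals of
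$$\exp\big[-\{\sqrt x|y|-H-\sqrt{2\log(1/x)}\}_+^2/2\big].$$
This function is integrable on $(0,1]\times\mathbb R$, which proves the first three claims.

The longest cell in a term of $Q_{r,k}$ has length $\ell\ge n_r'/(k+1)$. For this cell,
$$w_\ell g_\ell(u)\le\frac{C(k+1)^2}{n}\sum_{\ell/2\le\ell'\le\ell}w_{\ell'}g_{\ell'}(u). \tag{5}$$
If $\ell\ge2m$, this follows from monotonicity. If $\ell<2m\le2\sqrt n$, then $n\le C(k+1)^2$, and the term $\ell'=\ell$ suffices.

The longest cell has $k+1$ possible positions, and its length is determined by the other lengths. Let $\mathcal K$ be the operator on $L^2(\zeta)$ with kernel $\rho\pi(u-u')$. Its Hilbert–Schmidt norm is $\kappa_n$, so (5) gives
$$Q_{r,k}\le C(k+1)^3n^{-1}\langle1,\mathcal K^k1\rangle\le C(k+1)^3n^{-1}\zeta(\Omega)\kappa_n^k.$$
This is (4) for $R=0$. For $R>0$, first insert the factor $e^R\prod_je^{-R\ell_j/n}\ge1$. It preserves monotonicity in each length, so the same argument applies to $\zeta_R$. ∎

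Apply Lemma 1 to the true change set, with all level errors at most $n^{-1/2}$. Next apply (3) and (4) with $\mathbf k=0$, and Lemma 2 to the irregular signals with $|T|=p$, whose prior mass is at most $n^p$. We obtain
$$D_ne^{-O_p(1)}\le Z_p=O_p(D_n). \tag{6}$$
Combining (2), (3), (4) and (6) shows that
$$\text{the posterior is consistent if }\rho/m\to0\text{ and }\kappa_n\to0\text{ for every }H. \tag{7}$$

Under (A2), put $M=\max(m,\log n)$, $b=\sqrt{(\log n)/M}$ and $\psi(u)=\min(|u|,1)^a$, so that $\pi\le C\psi$. The set of *short* cells is
$$\mathcal S_R=\{m\le\ell\le RM,\ \ell u^2\le2(1-1/R)\log(n/\ell)\}.$$

**Lemma 4.** *Under (A2), $A_n\asymp\int\psi^2d\zeta\asymp Mb^{2a+1}$, and $\int_{\mathcal S_R^c}\psi^2d\zeta=o_RA_n$.*

**Proof.** Substituting $y=\sqrt\ell\,u$ gives $\int\psi^2g_\ell\,du\le CB_\ell$, where
$$B_\ell=\{(\log n)/\ell\}^{1/2}\min\{1,(\log n)/\ell\}^a.$$
Direct summation yields
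$$\sum_{\ell\ge m}B_\ell\le CMb^{2a+1},\qquad\sum_{\ell>RM}B_\ell\le CR^{1/2-a}Mb^{2a+1}.$$
For $\ell<m$ we have $B_\ell\le B_m(1+m-\ell)^{a+1/2}$. Hence $\sum_{\ell<m}w_\ell B_\ell\le CB_m=o(Mb^{2a+1})$.

Now let $m\le\ell\le RM$ and $(\ell,u)\notin\mathcal S_R$. Then $|y|$ lies either in an interval of length at most $H+\sqrt{2\log n}/R$ ending at $z_\ell$, or in the Gaussian tail beyond $z_\ell$. This part of $\int\psi^2g_\ell\,du$ is at most $C\{1/R+(\log n)^{-1/2}\}B_\ell$.

Since $w_\ell g_\ell=1$ on the region defining $A_n$, we have $A_n\le C\int\psi^2d\zeta$. That region contains $\{M\le\ell\le2M,\ |u|\le b/2\}$, so either alternative in (A2) gives $A_n\ge Mb^{2a+1}/C$. ∎

### Proof of Theorem 1

Suppose first that $\Lambda_n\to\Lambda<\infty$. Then $\rho/m\to0$, by Lemma 4 in the non-local case, and so (2) holds. We realize the errors as
$$\epsilon_{t_r+i}=\sqrt n\{W_r(i/n)-W_r((i-1)/n)\},\qquad1\le i\le n_r,$$
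and prove convergence in probability.

*Step 1: tightness.* Under (A2), $\pi(u-u')^2\le C\{\psi(u)^2+\psi(u')^2\}$. Lemmas 3 and 4 then give $\kappa_n^2\le C\Lambda_n$ and $\kappa_{n,R}=o_R$. For a local prior, boundedness of $\pi$ gives $\kappa_n\le C\Lambda_n$ and $\kappa_{n,R}=o_R$. If $\Lambda=0$, the result follows from (7), so assume $\Lambda>0$.

Apply (4) with a fixed $R$ for which $\kappa_{n,R}\le1/2$. This gives
$$Q_{r,k}\le C(k+1)^32^{-k}n^{-1/2}.$$
By (2) and (3), $\sum_kZ_k=O_p(D_n)$.

Call a set $\mathcal B$ of signals, depending on $n$ and $R$, *negligible* if $E\{Z(\mathcal B)1_G\}=o_RD_n$ for every $H$. The same bounds show that $\{|T|>R\}$ and $\{\|h\|_1>R\}$ are negligible. It remains to find the limit of $Z_{p+k}/Z_p$ for fixed $k$.

*Step 2: the surviving configurations.* Under (A2), retain a regular signal if the cells of every block follow the pattern $\mathcal L_R,\mathcal S_R,\mathcal L_R,\dots,\mathcal S_R,\mathcal L_R$. A single long cell is allowed.

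A block violating this pattern has either an end cell outside $\mathcal L_R$, or a neighbouring pair of cells outside $(\mathcal L_R\times\mathcal S_R)\cup(\mathcal S_R\times\mathcal L_R)$. The kernel of $\mathcal K$, restricted to such pairs, has squared Hilbert–Schmidt norm at most
$$C\rho^2\left\{\zeta(\Omega)\int_{\mathcal S_R^c}\psi^2d\zeta+\zeta(\mathcal L_R^c)\int\psi^2d\zeta\right\}=o_R.$$
The indicator of $\mathcal L_R^c$ has $L^2(\zeta)$ norm $o_Rn^{1/4}$.

For fixed $k$ and large $R$, every length in (5) exceeds $n/R$. Thus (5) does not change whether a cell belongs to $\mathcal L_R$ or $\mathcal S_R$. Repeat the proof of (4) with one kernel or one end vector restricted as above. The violating part of $Q_{r,k}$ is then $o_Rn^{-1/2}$, so for fixed $|T|$ the discarded signals are negligible.

For a local prior, retain the signals whose cells all lie in $\mathcal L_R$. The same argument applies, because the restricted kernel has squared norm at most $C\rho^2\zeta(\Omega)\zeta(\mathcal L_R^c)=o_R$.

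*Step 3: factorization.* Fix a large $R$ and offsets with $\|h\|_1\le R$. Every choice of cells with the retained pattern and total lengths $n_r'$ defines an admissible regular signal with these offsets.

Let $\xi(h)$ be the value of $L$ at the signal with the true levels and with changes at $t_r+h_r$. Let $C_0=\varphi(\vartheta_0)\prod_{r=1}^p\pi(\vartheta_r-\vartheta_{r-1})$. The end cells of each block have errors $O(n^{-1/2})$, and the overhangs have bounded length. Hence the retained part of $\mathcal B(h,\mathbf k)$ has $Z$-mass
$$C_0D_n\,\xi(h)\{1+o_p(1)\}\prod_{r=0}^p\sqrt n\,V_r. \tag{8}$$
Here $V_r$ is $Q_{r,k_r}$ restricted to the retained pattern, with the factor $w_\ell g_\ell(u)$ of each cell $I$ replaced by $e^{uS(I)-\ell u^2/2}$.

Let $F_{r,R}$ be $F_r$ with its integral restricted to $|y|\le R$. Define $U_{r,j,R}$ like $U_{r,j}$, using $F_{r,R}$ and requiring all gaps $x_{i+1}-x_i\ge1/R$. Then $U_{r,j,R}\uparrow U_{r,j}$ as $R\to\infty$.

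Consider a long cell whose endpoints are $t_r+nx+o(n)$ and $t_r+nx'+o(n)$. By the uniform continuity of $W_r$, integrating its factor over $|u|\le R/\sqrt n$ gives, uniformly,
$$n^{-1/2}\{F_{r,R}(x,x')+o_p(1)\}. \tag{9}$$
For a local prior, each jump inside a block contributes $\rho\pi(0)\{1+o(1)\}$. The sum over locations is a Riemann sum, so with $j=k_r$,
$$\sqrt n\,V_r=\Lambda_n^j\{U_{r,j,R}+o_p(1)\}. \tag{10}$$

*Step 4: averaging over the short cells.* Assume (A2) and $k_r=2j$. In this step, integrals over $\mathcal S_R$ use counting measure in $\ell$ and Lebesgue measure in $u$. By Lemma 4, $A_{n,R}:=\int_{\mathcal S_R}\pi^2=(1-o_R)A_n$.

A short cell with error $u$ has $\min(|u|,1)\le\sqrt2\,b$. Its neighbours have errors $u',u''$ of modulus at most $R/\sqrt n$. Since $b\ge n^{-1/4}$, (A2) gives
$$|\pi(u-u')\pi(u''-u)-\pi(u)^2|\le\varepsilon_n:=C_Rb^{2a-1}/\sqrt n.$$
Also $\int_{\mathcal S_R}1\le C_RMb$, so $\int_{\mathcal S_R}\varepsilon_n=o(A_n)$. The product of the two jump densities therefore lies between the functions $\pi_\pm=(\pi^2\pm\varepsilon_n)_+$, each of which has integral $A_{n,R}\{1+o(1)\}$ over $\mathcal S_R$.

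For $0\le i<n$, put
$$X_i(\ell,u)=\exp\big[u\sqrt n\{W_r((i+\ell)/n)-W_r(i/n)\}-\ell u^2/2\big].$$
Let $\mathcal M_n^\pm$ be the random measure that gives the point $i/n$ the mass
$$\frac{\int_{\mathcal S_R}\pi_\pm X_i}{n\int_{\mathcal S_R}\pi_\pm}.$$
We claim that $\mathcal M_n^\pm$ converges weakly, in probability, to Lebesgue measure on $[0,1]$.

Define $\tau\in(1,2)$ by $1/\tau=1-1/(2R)$. On $\mathcal S_R$,
$$EX_i=1,\qquad EX_i^\tau=e^{\tau(\tau-1)\ell u^2/2}\le(n/\ell)^{\tau(\tau-1)(1-1/R)}.$$
The $X_i$ in one residue class modulo $\ell$ are independent. For independent centred variables $N_i$, the inequality of [14] states that $E|\sum N_i|^\tau\le2\sum E|N_i|^\tau$. Applying it to each of the $\ell$ classes, we get for any interval $I\subset[0,1]$
$$E\Big|\frac1n\sum_{i/n\in I}(X_i-1)\Big|\le C(n/\ell)^{-1+1/\tau+(\tau-1)(1-1/R)}=C(n/\ell)^{-(\tau-1)/(2R)}.$$
This tends to zero uniformly on $\mathcal S_R$. Integrating over $\mathcal S_R$ proves the claim.

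Short cells have length $o(n)$, so (9) applies with the $x_i$ taken to be their rescaled starting points. Thus $\sqrt n\,V_r/(\rho^2\sqrt nA_{n,R})^j$ is bounded above and below, up to $o_p(1)$, by integrals of $\prod_iF_{r,R}(x_i,x_{i+1})$ against $(\mathcal M_n^\pm)^{\otimes j}$. The domains of integration are given by gaps of at least $1/R\mp o(1)$. The integrand is bounded and continuous, and the limiting domain has a Lebesgue-null boundary. Therefore
$$\sqrt n\,V_r=(\Lambda_nA_{n,R}/A_n)^j\{U_{r,j,R}+o_p(1)\}. \tag{11}$$

*Step 5: conclusion.* Sum (8) over $h$, and divide by $C_0D_n\sum_{\|h\|_1\le R}\xi(h)$. This divisor does not depend on $\mathbf k$. It is at least $C_0D_n$, because $\xi(0)=1$, so negligible sets remain negligible after the division.

Let $n\to\infty$ and then $R\to\infty$ in (10) and (11). Since $\sum_kZ_k/D_n$ is tight, monotone convergence shows that $\prod_r\sum_j\Lambda^jU_{r,j}<\infty$ almost surely. Steps 1 and 2 now give, in probability,
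$$\frac{Z_{p+k}}{Z_p}\longrightarrow\sum_{d(j_0+\dots+j_p)=k}\ \prod_{r=0}^p\Lambda^{j_r}\frac{U_{r,j_r}}{U_{r,0}},$$
where $d=1$ for a local prior and $d=2$ under (A2). Together with (2), (6) and the tail bound in Step 1, this proves (i).

The posterior law of $|T|$ is an exponential family in $\log\rho$, so it is stochastically increasing in $\rho$. If $\Lambda_n\to\infty$, lower $\rho$ until $\Lambda_n$ equals a given $\Lambda>0$. Condition (A1) still holds, so (i) applies. All $U_{r,j}$ are positive, and hence $J_\Lambda\to\infty$ in probability as $\Lambda\to\infty$. This proves (ii). The last assertion follows by passing to subsequences. ∎

### Proof of Theorem 2

For $c>0$, define
$$P(y)=2\left(\frac{\nu c}{2y^2}\right)^s,\qquad\Phi(c)=\min_{y>0}\{P(y)+(y-1)_+^2\}.$$
The minimum is attained at some $y\ge1$. Substituting $y=1+t$ shows that $\Phi(c)-\gamma$ has the sign of $c-c_*$.

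Let $\ell_n=\lceil c(\log n)^{1+1/s}\rceil$ and $u_n=\sqrt{2(\log n)/\ell_n}$. For fixed $y>0$,
$$\pi_I(\{y+o(1)\}u_n)^2=n^{-P(y)+o(1)}. \tag{12}$$
Since $\pi_I$ increases with $|u|$ near zero, the right side also bounds $\pi_I(u)^2$ for $|u|\le yu_n$.

*(i)* Choose $c>c_*$ with $\ell_n\le m$. By (7), it suffices to prove $\kappa_n\to0$. The measure $\zeta$ decreases as $m$ increases, so we may take $m=\ell_n$.

For fixed $t,y>0$, uniformly in $\ell\ge tm$,
$$\int_{|u|\ge yu_n}g_\ell\,du\le Cz_1e^{-(y\sqrt{2t\log n}-z_1)_+^2/2}=n^{-(y\sqrt t-1)_+^2+o(1)}.$$
Split the lengths into three ranges.

- Lengths below $(1-\eta)m$ have $\zeta$-mass at most $C\sqrt n\,e^{-c_0\eta m}$, which is smaller than any power of $n$.
- Lengths above $Rm$ contribute less than any prescribed power of $n$ when $R$ is large.
- There are only $n^{o(1)}$ lengths in between.

Letting $\eta\downarrow0$, we obtain
$$\zeta(|u|\ge yu_n)\le n^{-(y-1)_+^2+o(1)}. \tag{13}$$

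Now take a small $\eta$ with $2/\eta$ an integer. Partition $\Omega$ into the shells $\Omega_i=\{i\eta\le|u|/u_n<(i+1)\eta\}$, $0\le i<2/\eta$, and $\Omega_\infty=\{|u|\ge2u_n\}$. By (12), (13) and $\zeta(\Omega)\le C\sqrt n$, the contributions to $\kappa_n^2$ are at most

- $n^{1-P(2\eta)+o(1)}$ from $\Omega_0\times\Omega_0$;
- $n^{-P(4)+o(1)}$ from $\Omega_i\times\Omega_j$ with $1\le i,j<2/\eta$;
- $n^{-1/2+o(1)}$ from $\Omega_\infty\times\Omega$;
- $n^{\gamma-P((i+2)\eta)-(i\eta-1)_+^2+o(1)}\le n^{\gamma-\Phi(c)+C\eta+o(1)}$ from $\Omega_0\times\Omega_i$ with $1\le i<2/\eta$.

All of these tend to zero when $\eta$ is small enough.

*(ii)* Choose $c<c_*$ with $\ell_n\ge m$, and let $y\ge1$ attain $\Phi(c)$. The middle third of $(0,t_1]$ contains $n^{1-o(1)}$ disjoint intervals of length $\ell_n$. The largest of their noise sums is $\{1+o_p(1)\}\sqrt{2\ell_n\log n}$.

Add the endpoints of the maximizing interval to the true change set. Restrict the error on that interval to $[yu_n,yu_n+1/\ell_n]$, and the errors on the other $p+2$ segments to $[-n^{-1/2},n^{-1/2}]$. By (12), these signals have prior mass
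$$\rho^{p+2}n^{-(p+2)/2-P(y)+o(1)}=D_nn^{\gamma-1-P(y)+o(1)}.$$
Since $\max_I|S(I)|=O_p(\sqrt n)$, they all satisfy $L(f)\ge n^{2y-y^2+o_p(1)}$. By (6),
$$Z_{p+2}/Z_p\ge n^{\gamma-\Phi(c)+o_p(1)}\to\infty.\qquad∎$$

### Proof of Proposition 1

Let $i<j$ index the two coordinates equal to $\vartheta_0$. Give each of the other $K-2$ segments length $m$, which leaves at least $n/2$ choices of $T$. Restrict $\theta_i$ and $\theta_j$ to within $n^{-1/2}$ of $\vartheta_0$. Restrict the other levels to a small fixed neighbourhood of their values at the given point.

These signals have prior mass at least $1/C$, and $\|f-f_0\|^2\le Cm$. Lemma 1 gives $Z_{K-1}\ge e^{-O_p(m)}=n^{-o_p(1)}$. On the other hand,
$$Z_0\le C\int e^{uS((0,n])-nu^2/2}\,du=O_p(n^{-1/2}). \tag{14}$$
Hence $Z_0/Z_{K-1}\to0$ in probability. ∎

### Proof of Theorem 3

*Step 1: the prior.* Restrict the integral defining $C_K$ to the box $\sqrt K\theta_j\in[2j,2j+1]$. There $|\theta_i-\theta_j|\ge|i-j|/\sqrt K$ and $\|\theta\|^2\le9K^2$. Since $\sum_{i<j}\log\{(j-i)/K\}\ge-K^2$,
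$$\log C_K\ge\frac\beta2\binom K2\log K-CK^2.$$
For any $t>0$, the inequality $\log x\le\log(tK)+x/(tK)$ gives
$$\sum_{i<j}\log\{1+(\theta_i-\theta_j)^2\}\le\binom K2\log(tK)+\frac{K+\|\theta\|^2}{t}.$$
Take $t$ to be a small enough constant. Then, for every $K$ and every set $\mathcal P$ of pairs,
$$\pi^{(K)}(\theta)\le e^{-2K^2+C(K+\|\theta\|^2)}\prod_{\{i,j\}\in\mathcal P}|\theta_i-\theta_j|^\beta. \tag{15}$$

*Step 2: the likelihood.* Fix $\tau$ with $2/(1+\beta)<\tau<1$, and then $\varepsilon>0$ with $\tau<1-4\varepsilon$. The set $T\cup\{t_1,\dots,t_p\}$ cuts the sequence into at most $K+p$ intervals $I$. Put
$$X_T=\exp\left\{\sum_I\frac{S(I)^2}{2(1-4\varepsilon)|I|}\right\}.$$
Completing squares gives $L(f)\le X_Te^{-2\varepsilon\|f-f_0\|^2}$. The assumption on the errors gives $Ee^{tS(I)^2/(2|I|)}\le(1-t)^{-1/2}$ for $0\le t<1$, so $EX_T^\tau\le C^K$.

Every segment has length at least $m$, so $\|\theta\|^2\le CK+2\|f-f_0\|^2/m$. As $m\to\infty$, (15) yields
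$$L(f)\pi^{(K)}(\theta)\le X_T\,e^{-2K^2+CK-\varepsilon\|f-f_0\|^2}\prod_{\{i,j\}\in\mathcal P}|\theta_i-\theta_j|^\beta. \tag{16}$$

*Step 3: the true model.* Define
$$D_n'=\prod_rn_r^{-1/2}\prod_{r<r':\ \vartheta_r=\vartheta_{r'}}\min(n_r,n_{r'})^{-\beta/2}.$$
Rank the true segments by decreasing length. If segment $r$ has rank $j$, restrict its error by $\sqrt{n_r}\,u_r\in[2j,2j+1]$. Then $|u_r-u_{r'}|\ge\min(n_r,n_{r'})^{-1/2}$ for $r\ne r'$. These signals have prior mass at least $D_n'/C$, and $\|f-f_0\|^2\le C$. Lemma 1 gives $Z_p\ge D_n'e^{-O_p(1)}$.

*Step 4: regular signals.* Fix $T$ and $h$, which determine the cells. Choose a longest cell in each block and call it the *leader*. The leader of block $r$ has length at least $n_r/(3K)$.

Let $\mathcal P$ pair each non-leader with the leader of its block. Let it also pair the leaders of any two blocks with equal true levels. Then $|\mathcal P|\le K+p^2$. With $y_j=\sqrt{\ell_j}\,u_j$, every pair in $\mathcal P$ satisfies
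$$|\theta_i-\theta_j|=|u_i-u_j|\le2\|y\|\min(\ell_i,\ell_j)^{-1/2}.$$
Moreover, $\|f-f_0\|^2\ge\|y\|^2+\delta^2\|h\|_1/4$, and
$$\int_{\mathbb R^K}(2\|y\|)^{\beta|\mathcal P|}e^{-\varepsilon\|y\|^2}dy\le e^{CK\log(K+1)}.$$
Integrating (16), with $d\theta=\prod_j\ell_j^{-1/2}dy$, shows that the regular signals with this $T$ and $h$ have $Z$-mass at most
$$CD_n'\,X_T\,e^{-K^2-\|h\|_1/C}\prod_{\text{non-leaders}}\ell_j^{-(1+\beta)/2}. \tag{17}$$

We sum (17) using $(\sum x_i)^\tau\le\sum x_i^\tau$. For given $K$, there are at most $K^{2p+2}$ choices of the block sizes and the positions of the leaders. These choices, $h$ and the lengths of the non-leaders determine $T$.

Let $\sigma=\tau(1+\beta)/2-1>0$. Every cell has length at least $\max(1,m-\|h\|_1)$. The sum of $\ell^{-\tau(1+\beta)/2}$ over the length of one non-leader is thus at most
$$C\min\{1,(1+\|h\|_1)^\sigma m^{-\sigma}\}.$$
If $|T|>p$, there is at least one non-leader. Summing over $K$ and $h$ gives
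$$E\{Z(\text{regular},\ |T|>p)/D_n'\}^\tau\le Cm^{-\sigma}.$$
In the same way,
$$E\{Z(\text{regular},\ |T|=p,\ \|h\|_1>d_n)/D_n'\}^\tau\le Ce^{-d_n/C}.$$

*Step 5: irregular signals.* For each segment $I$ of $T$, now take as its cell its largest intersection with a true segment. This cell has length at least $|I|/(p+1)$. Group the cells by true segment, and let $\mathcal P$ pair a longest cell of each group with the other cells of that group.

With $y$ as before, an irregular signal has $\|f-f_0\|^2\ge\|y\|^2/2+\lambda/C$. Integrating (16) bounds the $Z$-mass of the irregular signals with change set $T$ by
$$CX_T\,e^{-K^2-\lambda/C}\prod|I|^{-(1+\beta)/2},$$
where the product omits at most $p+1$ segments. The positions and lengths of the omitted segments can be chosen in at most $2^Kn^{p+1}$ ways. Hence
$$E\{Z(\text{irregular})^\tau\}\le Cn^{p+1}e^{-\lambda/C}.$$
This is smaller than any power of $n$, whereas $D_n'\ge n^{-C}$ and $m\le n$.

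Steps 3–5 and Markov's inequality give the localization statement, and also
$$\Pr(|T|\ne p\mid\mathbf Y_n)=O_p(m^{-\sigma/\tau}).$$
Since $\sigma/\tau\to(\beta-1)/2$ as $\tau\uparrow1$, this proves (i).

For (ii), place a single change in $[m,2m]$. Restrict the first level error to $[m^{-1/2},2m^{-1/2}]$ and the second to $[-n^{-1/2},0]$. These signals have prior mass at least $m^{-(\beta-1)/2}n^{-1/2}/C$, and $\|f-f_0\|^2\le9$. Lemma 1 and (14) give $Z_1/Z_0\ge m^{-(\beta-1)/2}e^{-O_p(1)}$. ∎
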